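# Collusion among many or fast Q-learning agents in a Cournot oligopoly with negligible production costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waltman and Kaymak (2008) proved that two Q-learning firms without a memory collude in a Cournot game with two suitable production levels, provided that they learn fast enough. We analyze the same learning rule, with logit choice and vanishing experimentation, for $n$ firms and any finite set of production levels that contains zero, the cartel level, and a level that floods the market. Demand is linear, and marginal cost is zero or sufficiently small. We prove that each firm's long-run profit is at least a positive fraction of its cartel profit. The fraction depends only on the learning rate and on the number $K$ of positive levels below twice a firm's Walrasian output. Profits therefore exceed Nash profits whenever the learning rate is at least $40K(\ln n)/n$. For every $n$, learning rates sufficiently close to one yield full collusion. If the number of levels stays bounded as $n$ grows and one level has intermediate size, joint profit tends to the monopoly profit for every learning rate.

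*JEL classification:* C73; D43; D83

*Keywords:* Collusion; Cournot oligopoly; Q-learning; Stochastic stability

## 1. Introduction

This paper gives long-run results for Q-learning firms in a repeated Cournot game with many production levels. The firms have no memory of past play and do not communicate. Each keeps a running estimate of the profit from every production level and chooses among the levels by a logit rule.

Waltman and Kaymak (2008) found in simulations with up to six firms and 41 levels that such firms earn more than in the Nash equilibrium. Their theorem concerns a much smaller game. It has two firms and two levels, namely the Nash level and a level strictly between the cartel level and the Nash level, and it requires the learning rate to exceed a threshold. They suggested, without proof, that collusion can emerge with any number of firms.

We remove the restrictions to two firms and two levels. We assume that marginal cost is zero or sufficiently small, and that the available levels include zero, the cartel level, and a level with which one firm can eliminate the profit margin. As experimentation vanishes, we obtain three conclusions, all from arbitrary initial Q-values.

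1. For every learning rate, each firm earns at least a positive fraction of its cartel profit. If the number of grid points per unit of a firm's cartel output is held fixed, this fraction does not depend on the number of firms. The corresponding Nash fraction tends to zero, so sufficiently many firms always collude.
2. For every number of firms and every such set of levels, sufficiently fast learners spend almost all of their time exactly at the symmetric cartel outcome.
3. For every learning rate, joint profit tends to the monopoly profit as the number of firms grows, provided that the number of levels stays bounded and one level is large relative to a firm's cartel output but small relative to the market.

Section 2 discusses earlier work. Sections 3 and 4 describe the learning rule and the market. Section 5 states and explains the results, and Section 6 discusses their limits. The proofs are in the appendices.

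## 2. Related research

The closest results concern the two-player prisoner's dilemma. It was analyzed by Waltman and Kaymak (2007, 2008) and then by Dolgopolov (2024), who characterizes the long-run outcome in terms of the payoffs and the learning rate and also treats asymmetric learners.

Xu and Zhao (2026) allow many actions in two-player Bertrand-style games. They show that the Nash equilibrium is selected when all experiments have probabilities of the same order, as under $\varepsilon$-greedy choice, and they report an extension to Cournot games. They explicitly leave out logit choice with more than two actions because of its complexity. That is the case studied here.

Other explanations of learned collusion use different models. Banchio and Mantegazza (2022) work with a continuous-time approximation. Q-learners with a memory are simulated by Calvano et al. (2020) and analyzed, in the prisoner's dilemma, by Liu et al. (2026). In Cournot games, collusion also results from trial-and-error learning (Huck et al., 2004) and from imitation with memory (Bergin and Bernhardt, 2009). Wang and Wu (2026) obtain it for patient firms that have recall and test beliefs about their rivals. As in their model, the stability of an outcome is governed here by the experiments of the worst-off firm.

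Our proofs borrow several ideas. Comparing the exponential orders of rare transitions is the method of Young (1993) and of Waltman and Kaymak (2008). Ellison (2000) showed that a transition becomes easier when it can be made in steps that are hard to undo. The decline of value estimates under greedy play is used by Sarin and Vahid (1999) and by Xu and Zhao (2026). What we add are constructions that bound the difficulty of erasing all firms' Q-values, uniformly in the number of firms. They do not require a classification of the outcomes of greedy play.

## 3. Q-learning

We use the version of Q-learning (Watkins, 1989) without a memory studied by Waltman and Kaymak (2008). There are $n\ge2$ firms with a common finite action space $A$. In period $t$, independently of the other firms, firm $i$ chooses $a\in A$ with probability

$$\frac{\exp(Q_{i,t}(a)/\beta)}{\sum_{a'\in A}\exp(Q_{i,t}(a')/\beta)},\tag{1}$$

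where $\beta>0$ is the experimentation tendency. After choosing $a_{i,t}$ and earning $\pi_{i,t}$, it sets

$$Q_{i,t+1}(a_{i,t})=(1-\alpha)Q_{i,t}(a_{i,t})+\alpha\pi_{i,t},\tag{2}$$

where $0<\alpha\le1$ is the learning rate. Its other Q-values do not change. Q-values are real numbers and are not rounded.

By the *long-run average* of a quantity we mean the limit inferior of its time averages, with $\beta$ held fixed.

## 4. Cournot oligopoly model

The price is $\max(u-v\sum_jq_j,0)$ and marginal cost is $w$, where $v>0$ and $0\le w<u$. We measure quantities in units of $(u-w)/v$, and we measure profits, Q-values, and $\beta$ in units of $(u-w)^2/v$. Firm $i$'s profit is then

$$\pi_i=a_i\max\Big(1-\sum_ja_j,\,-\omega\Big),\qquad\omega=\frac{w}{u-w}.\tag{3}$$

We call $1-\sum_ja_j$ the *margin*. The Walrasian joint output is $1$ and the monopoly profit is $1/4$. In the *cartel profile*, every firm produces $a^C=1/(2n)$ and earns $\pi^C=1/(4n)$. In the Nash equilibrium with continuous quantities and a positive margin, every firm earns $\pi^N=1/(n+1)^2$. Like Waltman and Kaymak, we speak of collusion when joint profit exceeds $n\pi^N$.

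A finite set $A\subset[0,\infty)$ is *admissible* if it contains $0$, $a^C$, and a level of at least $1$. A level is *small* if it lies strictly between $0$ and $2/n$. We write $K$ for the number of small levels in $A$, so $K\ge1$. The main example is the uniform grid with step $1/(2nk)$, for a positive integer $k$, running from $0$ to at least $1$. For this grid $K=4k-1$, whatever the value of $n$.

Let $\pi^\circ$ be the largest value of $\min_i\pi_i$ over all profiles in $A^n$ other than the cartel profile. It is nonnegative and does not depend on $\omega$. If the smallest output in a profile is $a$, the firm producing it earns at most $\max(a(1-na),0)\le\pi^C$, and it earns $\pi^C$ only in the cartel profile. Hence $\pi^\circ<\pi^C$.

## 5. Analytical results

The first theorem applies to every admissible action space.

**Theorem 1.** *Let $n\ge2$, let $0<\alpha\le1$, and let $A$ be admissible with $K$ small levels. Put $y=10K/\alpha$ and*

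$$\rho=\max\left(\frac1{y\ln y},\ 1-72K\,\frac{1-\alpha}{\alpha}\right).\tag{4}$$

*For every $\varepsilon>0$ there is a $\delta>0$, depending on $n$, $A$, $\alpha$, and $\varepsilon$, such that the following holds with probability one for all $0<\beta<\delta$, all $0\le\omega<\delta$, and all initial Q-values.*

*(i) Each firm's long-run average profit is at least $(\rho-\varepsilon)\pi^C$.*

*(ii) If*

$$\rho\pi^C>\pi^\circ+(1-\alpha)/4,\tag{5}$$

*then the long-run proportion of periods in which the cartel profile is played is at least $1-\varepsilon$.*

Condition (5) holds at $\alpha=1$ for every $n$ and every admissible $A$, however fine. By continuity it also holds on an interval of learning rates below one. Part (i) gives a threshold for collusion that tends to zero as $n$ grows with $K$ fixed.

**Corollary 1.** *In the setting of Theorem 1, suppose that*

$$\alpha\ge\min\left(\frac{40K\ln n}{n},\ 1-\frac1{650K}\right).\tag{6}$$

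*Then, for sufficiently small $\beta$ and $\omega$, each firm's long-run average profit exceeds $\pi^N$ with probability one.*

**Proof.** We need $\rho>\pi^N/\pi^C=4n/(n+1)^2$. If $\alpha\ge40K(\ln n)/n$, then $y\le n/(4\ln n)\le n$, so $y\ln y\le n/4$ and $\rho\ge4/n$. If $\alpha\ge1-1/(650K)$, then $\rho\ge1-72/649>8/9\ge4n/(n+1)^2$. □

Theorem 1 is proved in Appendix A. Informally, it rests on price wars that erase the firms' experience. Once all Q-values are near zero, the firms choose almost at random and can easily hit on the cartel profile. The Q-value of $a^C$ then rises to $\pi^C$ while the others stay near zero, so the cartel lasts for about $\exp(\pi^C/\beta)$ periods. Any situation from which a complete price war starts sooner than this takes up a negligible share of time.

Let $h$ be the highest Q-value of the worst-off firm. That firm floods the market with probability of order $\exp(-h/\beta)$. A price war needs such an experiment only when the firms' preferred outputs add up to less than one. In that case most firms are using small levels, and a single flood lowers their Q-values simultaneously. The number of floods needed therefore depends on $K$ and $\alpha$, but not on $n$ or on the number of large levels. This gives the first term in (4).

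When $\alpha$ is near one, a flood reduces the Q-values it hits almost to zero. Trying one of those levels again is then almost as rare as another flood. The price war can thus proceed in separate steps, which gives the second term.

For slow learners, the fraction in (4) is small. The next theorem raises it to nearly one for joint profit, under an additional assumption on the action space.

**Theorem 2.** *Fix $0<\alpha\le1$ and an integer $m$. For each $n$, let $A_n$ be an admissible action space with at most $m$ levels. Suppose that $A_n$ contains a level $b_n$, where $b_n\to0$ and $nb_n\to\infty$. Then for every $\varepsilon>0$ and every sufficiently large $n$ there is a $\delta>0$ such that, for all $0<\beta<\delta$, all $0\le\omega<\delta$, and all initial Q-values, the long-run average joint profit is at least $1/4-\varepsilon$ with probability one.*

For example, $A_n$ may consist of the Nash level, the grid with step $1/(2nk)$ on $[0,2/n]$ for a fixed $k$, and the two levels $1/\sqrt n$ and $1$.

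The proof is in Appendix B. A firm that tries $b_n$ when the margin is substantial earns far more than an ordinary firm, and it keeps producing $b_n$ even through a long spell of low margins. Such firms accumulate one at a time until the margin stays low for long enough to erase most other firms' experience. In this way a large number of firms does the work that fast learning does in Theorem 1(ii).

## 6. Conclusions

With negligible marginal cost and an admissible action space, logit Q-learners without a memory collude if they learn sufficiently fast, or if they are sufficiently numerous relative to $K/\alpha$. In the first case they reach the exact cartel outcome. In the second case they approach the monopoly profit on the action spaces of Theorem 2. Collusion among such learners is therefore not an artifact of having two firms or two production levels.

The results have limits. A flooding level is needed, so the two-level theorem of Waltman and Kaymak is not a special case of ours. The permitted marginal cost depends on the other parameters, and we have not shown that it includes the value $\omega=1/9$ used in their simulations. Our constants are crude, and the limits are taken first in time and then in $\beta$, so the results do not predict the outcome of a simulation of fixed length. Three questions remain open: substantial marginal cost, a few slow learners, and whether Theorem 2 extends to a uniform grid on all of $[0,1]$.

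## Appendix A. Proof of Theorem 1

*Notation.* Let $m$ be any upper bound on $|A|$, let $\bar a=\max A$, and let $\lambda=2/n=8\pi^C$. A *state* $Q$ lists all firms' Q-values. Put

$$M_i=\max_aQ_i(a),\qquad h=\min_iM_i.$$

A level $a$ is *greedy* for firm $i$ if $Q_i(a)=M_i$, and firm $i$ is *poorest* if $M_i=h$. The *resistance* of a profile is $c=\sum_i(M_i-Q_i(a_i))$. By (1),

$$m^{-1}e^{-(M_i-Q_i(a))/\beta}\le\Pr(a_i=a\mid Q)\le e^{-(M_i-Q_i(a))/\beta}.\tag{A.1}$$

Hence a prescribed sequence of at most $T$ profiles with total resistance at most $C$ is played with conditional probability at least $m^{-nT}e^{-C/\beta}$.

*Reduction to stationary processes.* Let $\Omega$ be the set of states with

$$-\omega a\le Q_i(a)\le\max(a(1-a),0)\quad\text{for all }i,a.$$

Every profit from level $a$ lies in this interval. On $\Omega$ we have $Q_i(0)=0$ and $0\le M_i\le1/4$, and the Q-values of small levels are below $\lambda$.

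Fix $\beta$ and an initial state. The Q-values remain bounded, so almost surely each firm uses each level infinitely often, and by (2) the distance from $Q_t$ to $\Omega$ tends to zero. The pair $X_t$ consisting of the state and the profile played is a Markov chain on a compact set. Its transition operator $P$ preserves continuity. For continuous $\phi$, the averages of the bounded martingale differences $\phi(X_{t+1})-P\phi(X_t)$ tend to zero almost surely. Apply this to a countable dense family of functions, as in Breiman (1960). It follows that, almost surely, every weak limit point of the empirical distributions of $X_t$ is a stationary distribution under which $Q\in\Omega$.

It therefore suffices to prove our bounds for expectations, uniformly over all stationary versions of the process on $\Omega$. From now on, $\Pr$ and $E$ refer to such a version, with time indexed by the integers.

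We write $X\preceq Y$ if for every $\xi>0$ there is a $\delta>0$ such that $X\le e^{\xi/\beta}Y$ for all $\beta,\omega<\delta$ and all stationary versions. This relation is transitive. It absorbs factors $C$ and $e^{C\omega/\beta}$ whenever $C$ does not depend on $\beta$ or $\omega$.

In a stationary process, entries into a set $B$ of states are as frequent as exits from it. Thus

$$\Pr(Q_0\notin B,\ Q_t\in B\text{ for some }1\le t\le T)\le T\,\Pr(Q_0\in B,\ Q_1\notin B).\tag{A.2}$$

**Proof of Theorem 1.** With the convention $0^0=1$, define

$$g(r)=3K\sum_{j=0}^\infty\min\big(r,\lambda(1-\alpha)^j\big).$$

The argument relies on the following properties, whose proofs come afterwards.

**Property 1.** *For every $r>0$, $\Pr(h\le r)\preceq\exp((g(r)-\pi^C)/\beta)$.*

**Property 2.** *If $\theta>0$ and $\theta\ge\lambda(1-\alpha)$, then $E[e^{-h/\beta}]\preceq e^{3K\theta/\beta}\Pr(h\le\theta)$.*

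**Property 3.** *Let $a_i$ be firm $i$'s action in a given period, and let primes denote values after the update in that period. Then $E[\pi_i]\ge E[M_i]-\beta\ln m$ and $E[M_i'-Q_i'(a_i)]\le\beta\ln m$.*

We first show that

$$\Pr(h\le r)\to0\quad\text{as }\beta,\omega\to0,\quad\text{for every }r<\rho\pi^C.\tag{A.3}$$

Consider the first term in (4), and let $r=\pi^C/(y\ln y)$. At most $1+\alpha^{-1}\ln(\lambda/r)$ indices $j$ satisfy $\lambda(1-\alpha)^j>r$. The remaining terms of the sum defining $g$ add up to at most $r/\alpha$. Therefore

$$g(r)\le\frac{3Kr}{\alpha}\Big(2+\ln\frac\lambda r\Big)=0.3\,\pi^C\left(1+\frac{2+\ln8+\ln\ln y}{\ln y}\right)<0.95\,\pi^C.$$

The last inequality holds at $y=10$, and the expression is decreasing for $y\ge10$. Property 1 now gives $\Pr(h\le r)\to0$.

For the second term in (4), Properties 1 and 2 give, for any $r$,

$$\Pr(h\le r)\le e^{r/\beta}E[e^{-h/\beta}]\preceq\exp\big((r+3K\theta+g(\theta)-\pi^C)/\beta\big).$$

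If $\alpha<1$, take $\theta=\lambda(1-\alpha)$. Then $g(\theta)=3K\theta(1+1/\alpha)$, and

$$3K\theta+g(\theta)\le\frac{9K\theta}{\alpha}=72K\,\frac{1-\alpha}{\alpha}\,\pi^C.$$

If $\alpha=1$, then $3K\theta+g(\theta)\le6K\theta$, and $\theta$ may be taken arbitrarily small. In both cases the exponent is negative when $r/\pi^C$ is below the second term in (4). This proves (A.3).

Since $M_i\ge h\ge0$, part (i) follows from (A.3) and Property 3.

For part (ii), use (5) to choose $r<\rho\pi^C$ such that $\kappa=r-\pi^\circ-(1-\alpha)/4>0$. If the profile played is not the cartel profile, some firm $i$ earns at most $\pi^\circ$, and so $Q_i'(a_i)\le(1-\alpha)/4+\pi^\circ$. Then either $h'\le r$ or $M_i'-Q_i'(a_i)>\kappa$. By Markov's inequality and Property 3, the probability of a profile other than the cartel profile is at most $\Pr(h\le r)+n\beta(\ln m)/\kappa$. This tends to zero. □

*Price wars.* Properties 1 and 2 use the following sequence of profiles, which can be started from any state in $\Omega$. In each period, select a greedy level for each firm, breaking ties by a fixed rule.

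- If these levels add up to at least $1$, they are played. The resistance is zero.
- Otherwise one poorest firm plays $\bar a$, and the others play their selected levels. We call the period *forced*. Its resistance is at most $h+\omega\bar a$.

Three facts about this *price war* are needed.

(a) *All profits are nonpositive.* A positive Q-value that is updated therefore falls to at most $1-\alpha$ times its size, and a nonpositive one stays nonpositive. In particular, no $M_i$ increases, and neither does $h$.

(b) *For each $x>0$ there is a number $T(x)$, independent of $\beta$, $\omega$, and the starting state, such that all Q-values are at most $x$ after $T(x)$ periods.* To see this, note that in each period some firm with the largest $M_i$ plays greedily, because $n\ge2$ and at most one firm, a poorest one, deviates. As long as some Q-value exceeds $x$, one such value is thus updated in each period. There are at most $nm$ Q-values, each at most $1/4$, so (a) gives the bound.

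(c) *In a forced period with $h>0$, at least $s=\lfloor n/2\rfloor\ge n/3$ firms play small greedy levels.* The selected levels add up to less than $1$, so more than $n/2$ of them are below $2/n$. They are positive because $Q_i(0)=0<h$. At most one of them is replaced by $\bar a$.

**Proof of Property 1.** We may assume that $g(r)<\pi^C$, which implies $r<\pi^C/3$. Fix $0<\xi<\alpha\pi^C/2$, and let $\omega\bar a<\alpha\pi^C/2$. Let $W$ be the set of states in which, for every $i$,

$$Q_i(a^C)\ge\pi^C-\xi\qquad\text{and}\qquad Q_i(a)\le\xi\ \text{ for all }a\ne a^C.$$

No state with $h\le r$ is in $W$. Playing the cartel profile keeps the state in $W$, so by (A.1),

$$\Pr(Q_0\in W,\ Q_1\notin W)\le nm\,e^{-(\pi^C-2\xi)/\beta}.\tag{A.4}$$

Start a price war from a state with $h\le r$. For $x>0$, let $N(x)$ be the number of forced periods that begin with $h>x$, and let

$$\nu(x)=\#\{j\ge0:\lambda(1-\alpha)^j>x\}.$$

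By (c), each of these forced periods updates at least $n/3$ Q-values that belong to small levels and exceed $x$. There are $nK$ Q-values of small levels, all initially below $\lambda$. By (a), each can be updated at most $\nu(x)$ times while it exceeds $x$. Hence $N(x)\le3K\nu(x)$. Since $h\le r$ throughout,

$$\sum_{t\text{ forced}}h_t=\int_0^rN(x)\,dx\le3K\int_0^r\nu(x)\,dx=g(r).$$

Stop the price war after $T(\xi)$ periods. Its total resistance is at most $g(r)+T(\xi)\omega\bar a$, and all Q-values now lie in $[-\omega\bar a,\xi]$.

Next let the cartel profile be played repeatedly. The first such period has resistance at most $n(\xi+\omega\bar a)$. After it, $Q_i(a^C)\ge\alpha\pi^C-\omega\bar a>\xi$ for all $i$, so the later periods have resistance zero. The values $Q_i(a^C)$ approach $\pi^C$ geometrically. The state therefore enters $W$ within a total of $T$ periods, where $T$ does not depend on $\beta$, $\omega$, or the starting state.

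By (A.2) and (A.4),

$$\Pr(h\le r)\,m^{-nT}\exp\Big(-\frac{g(r)+n\xi+(T+n)\omega\bar a}{\beta}\Big)\le Tnm\,e^{-(\pi^C-2\xi)/\beta}.$$

Since $\xi$ can be taken arbitrarily small, the property follows. □

**Proof of Property 2.** Let $D$ be the number of pairs $(i,a)$ such that $a$ is small and $Q_i(a)>\theta$. Thus $0\le D\le nK$. Put

$$f=\Pr(h\le\theta),\qquad F_d=E\big[e^{-h/\beta}\mathbf 1\{D\le d\}\big],$$

so that $F_d=0$ for $d<0$. The count $D$ can increase only if some firm plays a level whose Q-value is at most $\theta$. By (A.1), this has conditional probability at most $nm\,e^{(\theta-h)/\beta}$. Therefore

$$\Pr(D_0\le d<D_1)\le nm\,e^{\theta/\beta}F_d.\tag{A.5}$$

Let $G_d$ be the set of states with $d-s<D\le d$ and $h>\theta$. From a state in $G_d$, run the price war until $h\le\theta$ or the first forced period has been completed, whichever comes first. By (b), this takes at most $T=T(\theta)$ periods. By (a), the total resistance is at most $h_0+\omega\bar a$, and $D$ never increases.

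If a forced period is completed, it begins with $h>\theta$. By (c), it lowers at least $s$ of the Q-values counted by $D$ to at most $\lambda(1-\alpha)\le\theta$. The sequence thus ends in a state with $h\le\theta$ or with $D\le d-s$. Use a union bound for the first case, and (A.2) and (A.5) for the second. This gives

$$m^{-nT}e^{-\omega\bar a/\beta}\,E\big[e^{-h/\beta}\mathbf 1_{G_d}\big]\le Tf+Tnm\,e^{\theta/\beta}F_{d-s}.$$

Since $F_d\le F_{d-s}+f+E[e^{-h/\beta}\mathbf 1_{G_d}]$, we obtain

$$F_d\preceq f+e^{\theta/\beta}F_{d-s}.$$

Induction yields $F_d\preceq e^{\lfloor d/s\rfloor\theta/\beta}f$ for $0\le d\le nK$. Taking $d=nK$ proves the property, because $nK/s\le3K$. □

**Proof of Property 3.** Let $\sigma(a)$ be firm $i$'s probability of choosing $a$ in the current state. By (A.1), $M_i-Q_i(a)\le-\beta\ln\sigma(a)$. The entropy of $\sigma$ is at most $\ln m$, so

$$E[M_i-Q_i(a_i)]\le\beta\ln m.$$

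The sum $\sum_aQ_i(a)$ changes in one period by $Q_i'(a_i)-Q_i(a_i)=\alpha(\pi_i-Q_i(a_i))$. By stationarity this change has mean zero, so $E[\pi_i]=E[Q_i(a_i)]=E[Q_i'(a_i)]$. Stationarity also gives $E[M_i']=E[M_i]$. Both inequalities follow. □

## Appendix B. Proof of Theorem 2

We keep the notation of Appendix A and the reduction to stationary processes.

**Proof of Theorem 2.** Theorem 1 covers $\alpha=1$, so let $\alpha<1$. We may assume that $\varepsilon<1/4$. Choose $z>0$, then a positive integer $T$, and then $p>0$ such that

$$3m\sum_{j=0}^\infty\min\big(z,2(1-\alpha)^j\big)\le\frac\varepsilon4,\qquad m\Big(1-\frac\alpha m\Big)^T\le\frac z4,\qquad p\le\min\Big(\frac z{6m},\frac\varepsilon{8T}\Big).\tag{B.1}$$

These constants do not depend on $n$. For all sufficiently large $n$, the level $b=b_n$ satisfies

$$\max(b,1/n)\le p,\qquad\alpha(1-\alpha)^Tpb\ge3/n.\tag{B.2}$$

Fix such an $n$, and put $\eta=\exp(-(1-\varepsilon)/(4n\beta))$. Since $K\le m$, (B.1) gives $g(z/n)\le\varepsilon/(4n)$. Hence, by Property 1,

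$$\Pr(h\le z/n)\preceq\eta.\tag{B.3}$$

Let $R_t$ be the event that the margin is below $2p$ in each of the periods $t-T+1,\dots,t$. Call a firm *anchored* after period $t$ if both of the following hold.

- Its Q-values for all levels other than $b$ are at most $1/n$.
- For some $\tau\in\{t-T+1,\dots,t\}$, the margin in period $\tau$ was at least $p$, and the firm played $b$ in all periods from $\tau$ to $t$.

Let $Z_t$ be the number of firms anchored after period $t$. Two further properties are proved below.

**Property 4.** $\Pr(R_t)\preceq\eta$.

**Property 5.** *For sufficiently small $\omega$, every anchored firm has $Q_i(b)\ge2/n$. Moreover, $\Pr(Z_{t+1}>Z_t)\preceq\eta$.*

Let $S=\sum_iM_i$, and consider any history that ends in a state with $S\le(1-3\varepsilon)/4$. Let the firms play greedily, with ties broken by a fixed rule, for as long as the greedy profile has a margin below $2p$, but for at most $T$ periods. If this lasts for $T$ periods, an event $R_t$ occurs.

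Otherwise we reach, within these $T$ periods, a period in which the greedy profile has a margin of at least $2p$. In each earlier period the positive parts of the firms' profits added up to at most $2p$, so $S$ increased by at most $2p$. By (B.1), we now have $S\le(1-2\varepsilon)/4$, and hence $h\le(1-2\varepsilon)/(4n)$.

In this period, let one poorest firm play $b$ and let the others play greedily. The resistance is at most $(1-2\varepsilon)/(4n)+\omega\bar a$, and the margin is at least $2p-b\ge p$. By Property 5, the poorest firm was not anchored before this period. It is anchored afterwards. Every firm that was anchored has $b$ as its only greedy level, plays it, and remains anchored. So $Z$ increases.

Combining the two cases with Properties 4 and 5,

$$\Pr\Big(S\le\frac{1-3\varepsilon}4\Big)\,m^{-nT}\exp\Big(-\frac{1-2\varepsilon}{4n\beta}-\frac{\omega\bar a}\beta\Big)\le\Pr(R_t)+T\Pr(Z_{t+1}>Z_t)\preceq\eta.$$

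Thus $\Pr(S\le(1-3\varepsilon)/4)\preceq e^{-\varepsilon/(4n\beta)}$, and this probability tends to zero. By Property 3, expected joint profit is at least $E[S]-n\beta\ln m$. Since $S\ge0$, this exceeds $1/4-\varepsilon$ for sufficiently small $\beta$ and $\omega$. □

**Proof of Property 4.** Let $U=\sum_i\sum_aQ_i(a)$. On $\Omega$,

$$U\le mS\le nm/4,\qquad nh\le S\le U+nm\omega\bar a.$$

In a period with joint profit $\Pi$ and resistance $c$, (2) gives

$$U'=U+\alpha(\Pi+c-S)\le(1-\alpha/m)U+\alpha(\Pi+c).\tag{B.4}$$

Call a period *exceptional* if $c>1/n$. By (A.1), a given period is exceptional with probability at most $m^ne^{-1/(n\beta)}\preceq\eta$.

Choose $L$ with $(1-\alpha/m)^L\le1/n$. Suppose that $R_t$ occurs and that none of the $L+T$ periods ending with period $t$ is exceptional. Since $\Pi\le1/4$ always, (B.4) shows that after the first $L$ of these periods

$$U\le m/4+m(1/4+1/n)\le m.$$

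In the last $T$ periods, $\Pi\le2p$. By (B.1), (B.2), and (B.4), after period $t$ we have

$$U\le z/4+m(2p+1/n)\le3z/4.$$

If $nm\omega\bar a\le z/4$, this implies $h\le z/n$. Therefore

$$\Pr(R_t)\le\Pr(h\le z/n)+(L+T)m^ne^{-1/(n\beta)},$$

and (B.3) completes the proof. □

**Proof of Property 5.** Put $Y=Q_i(b)+\omega b\ge0$. When firm $i$ plays $b$, this quantity becomes $(1-\alpha)Y+\alpha(\pi_i+\omega b)$, and $\pi_i+\omega b\ge0$. For an anchored firm, $Y\ge\alpha pb$ after period $\tau$, and fewer than $T$ updates have followed. By (B.2), $Y\ge3/n$. Hence $Q_i(b)\ge2/n$ if $\omega b\le1/n$.

By (A.1), a firm that is anchored after period $t$ therefore fails to play $b$ in period $t+1$ with probability at most $me^{-1/(n\beta)}$. Suppose that it does play $b$ and that $R_{t+1}$ does not occur. Then some period $\tau'\in\{t-T+2,\dots,t+1\}$ has a margin of at least $2p$. The firm remains anchored, with $\max(\tau,\tau')$ in the role of $\tau$. Consequently,

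$$\Pr(Z_{t+1}<Z_t)\le nm\,e^{-1/(n\beta)}+\Pr(R_{t+1})\preceq\eta.$$

The sequence $Z_t$ is stationary with values in $\{0,\dots,n\}$, so $E[Z_{t+1}-Z_t]=0$. It follows that $\Pr(Z_{t+1}>Z_t)\le n\Pr(Z_{t+1}<Z_t)\preceq\eta$. □
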